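\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Mb}{\mathbb{M}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ehat}{\widehat{\Eb}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\Rtil}{\widetilde{R}}
\newcommand{\Ftil}{\widetilde{F}}
\newcommand{\Gtil}{\widetilde{G}}
\newcommand{\Stil}{\widetilde{\Scal}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\SOL}{SOL}
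\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\aff}{aff}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Recombined Sample Average Approximation of CVaR-based Variational
Inequalities: Fractional Powers of the Risk Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solving a variational inequality defined by the conditional value-at-risk (CVaR) at level $\alpha$ from data takes order $1/\alpha$ samples in general. We ask how many are needed when the coordinates of the uncertainty are independent, as edge delays are in standard routing models, but their distributions are arbitrary. Suppose that each random function depends on at most $k$ coordinates and that one coordinate can move it by at most $c$. We recombine the observed coordinates within blocks of samples and average the resulting CVaRs. We prove exponential convergence of this scheme, with an exponent whose dependence on $k$ and $\alpha$ is optimal. For routing games with $K$ paths and additive delays, we determine the minimax number of samples for finding an $\eps$-approximate CVaR-based Wardrop equilibrium with confidence $1-\zeta$. For $\eps<c$ it is of order $(c/\eps)^2(k+1/\alpha)\log(K/\zeta)$. For fixed $\eps/c\in(j,j+1)$, where $j<k$ is an integer, it is of order $(k+\alpha^{-1/(j+1)})\log(K/\zeta)$. The power of $1/\alpha$ thus descends the staircase $1,\frac12,\frac13,\dots$ as the tolerance grows. For ordinary sample average approximation this power is at least $1-j/k$, and without independence it stays at one.
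\end{abstract}

\section{Introduction}

Let $\XX\subset\real^n$ be compact and convex, and let $u$ be a random vector with distribution $\Pb$ on a compact set $\UU\subset\real^m$. Given continuous functions $f_i:\XX\times\UU\to\real$ and a level $\alpha\in(0,1/2]$, the CVaR-based variational inequality $\VI(\XX,F)$ asks for $x^*\in\XX$ with
\begin{equation}\label{eq:vi}
(x-x^*)^\top F(x^*)\ge0\quad\text{for all }x\in\XX,
\qquad F_i(x):=\CVaR^\Pb_\alpha[f_i(x,u)].
\end{equation}
Cherukuri~\cite{C22} proved that the sample average approximation (SAA) of~\eqref{eq:vi} converges exponentially, with a sample guarantee that grows like $1/\alpha$. The reason for this growth is that only a fraction $\alpha$ of the samples falls in the relevant tail.

The Sioux Falls example of~\cite{C22} has a feature that neither the scheme nor its analysis uses: the edge delays are independent. Monday's delay on one road and Tuesday's delay on another then form a legitimate scenario. So $N$ observations of a path with $k$ uncertain edges give $N^k$ scenarios, many of them worse than any day on record. On the other hand, a single road may have a disruption of probability $\alpha$ that has never been observed, and recombination cannot reveal it. How far into the tail does independence let one see? This paper answers that question in the minimax sense.

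Without structural assumptions, the statistics of the empirical CVaR are well understood; see~\cite{WG10,WKS23} for deviation inequalities and~\cite{Li26} for optimal sample sizes. The iterative schemes for~\eqref{eq:vi} in~\cite{VC22} rest on the same estimator. Methods that use fewer than $1/\alpha$ observations typically extrapolate from a model of the tail, such as regular variation~\cite{DM20} or a parametric family~\cite{AJPS25}. We assume nothing about the marginals beyond bounded support. Since CVaR is not additive over independent summands~\cite{CT13}, the problem also does not reduce to estimating one risk per edge.

The product of the empirical marginals is a classical estimator. Its variance in estimating expectations is studied in~\cite{KCJ22}, and uniform convergence results are given in~\cite{GHTZ19,HMS26}. The latter control probabilities up to an additive error, which must be small compared with $\alpha$ to give information about the CVaR. Closest to our question is the work of Huang, Lam and Liu~\cite{HLL24} on large deviations of i.i.d.\ sums. They prove limit theorems on the effect of truncating a fixed input distribution as the number of summands grows, and infer heuristically that light-tailed problems need much less data than heavy-tailed ones. We know of no earlier finite-sample minimax result in this setting, even for the CVaR of one sum.

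Our contributions are the following.
\begin{enumerate}
\item[(i)] We bound the bias of the CVaR computed from recombined samples. For any function of $k$ independent coordinates with differences bounded by one, order $k+\alpha^{-1/(j+1)}$ samples make the bias at most $j+\eta$, for any fixed integer $j\ge0$ and $\eta>0$ (Proposition~\ref{pr:bias}).
\item[(ii)] We deduce exponential convergence of a recombined scheme for~\eqref{eq:vi} (Theorem~\ref{th:vi}). No procedure has an exponent of better order in $k$ and $\alpha$ (Remark~\ref{re:opt}).
\item[(iii)] We determine the minimax sample size for approximate CVaR-based Wardrop equilibria with independent delays. The bounds match simultaneously in the risk level, the path length, the number of paths and the confidence (Theorem~\ref{th:cwe}).
\item[(iv)] We show that ordinary SAA does not attain these sample sizes, and that no procedure does without independence (Proposition~\ref{pr:saa}).
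\end{enumerate}

The bias bound has two ingredients. First, a typical tail scenario has at most $j$ coordinates too rare to appear in the data, and these can be exchanged for ordinary ones without violating the density constraint that defines the CVaR. Second, the recombined sample assigns slightly the wrong mass to the modified tail, and we correct this mass at a cost that is small once the sample size is large compared with $k$ and $\alpha^{-1/(j+1)}$ separately. The idea of making a distribution of high min-entropy well spread by giving up a few coordinates comes from communication complexity~\cite{GLMWZ16}. We also use a sequential coupling in the manner of Marton~\cite{M86}, planting as in the proof of the spread lemma in~\cite{MNSZ22}, and a convexity argument in the spirit of~\cite{HP93}.

\medskip
\noindent\textbf{Notation:} We write $[k]=\{1,\dots,k\}$ and $[z]_+=\max\{z,0\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\Db(\mathcal A,\mathcal B)=\sup_{x\in\mathcal A}\inf_{y\in\mathcal B}\|x-y\|$. Logarithms are natural. The letter $C$ denotes a sufficiently large universal constant, which may change between statements. For an integer $j\ge0$ and a real $\eta>0$ we set $J:=j+1$ and $\eta_0:=\min\{\eta,1\}$.

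\section{Preliminaries}

This section lists the standard facts on which the proofs rely.

\subsection{Variational Inequality}

For continuous $F$, the solution set $\Scal:=\SOL(\XX,F)$ of~\eqref{eq:vi} is nonempty and compact. For each $\eps>0$ there is $\delta(\eps)>0$ such that every continuous $F'$ satisfies
\begin{equation}\label{eq:delta}
\sup_{x\in\XX}\|F'(x)-F(x)\|_\infty\le\delta(\eps)
\quad\Longrightarrow\quad \Db(\SOL(\XX,F'),\Scal)\le\eps .
\end{equation}
Indeed, if $F'\to F$ uniformly, then all accumulation points of solutions of $\VI(\XX,F')$ lie in $\Scal$.

\subsection{Risk Measures}

For a bounded random variable $W$ and $\beta\in(0,1]$, let $\CVaR_\beta[W]=\min_t\{t+\beta^{-1}\Eb[W-t]_+\}$. Writing $\VaR_s[W]$ for the $(1-s)$-quantile, we have~\cite[Chapter 6]{SDR14}
\begin{equation}\label{eq:dual}
\beta\CVaR_\beta[W]=\max\bigl\{\Eb[\chi W] : 0\le\chi\le1,\ \Eb\chi=\beta\bigr\}
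=\int_0^\beta\VaR_s[W]\,ds .
\end{equation}
This quantity is concave and continuous in $\beta\in[0,1]$. The CVaR is positively homogeneous, commutes with adding constants, and is $1$-Lipschitz in the supremum norm.

\subsection{Entropy and Concentration}

Let $\varphi(z)=z\log z-z+1$. From $\varphi(z)=(z-1)^2\int_0^1\frac{1-s}{1+s(z-1)}ds$ we see that $(z-1)^2/\varphi(z)$ is nondecreasing and that
\begin{align}
\varphi(z)\le(z-1)^2&\le2(1+z)\varphi(z) &&(z\ge0),\label{eq:phi1}\\
(z-1)^2&\le\frac{2T}{\log T}\,\varphi(z) &&(0\le z\le T,\ T\ge16).\label{eq:phi2}
\end{align}
For a probability density $w$, the quantity $\Ent(w):=\Eb\varphi(w)$ is its relative entropy $\KL$ with respect to the underlying measure. Relative entropy is convex and obeys the chain rule. Under a product measure, the entropies of the marginals of $w$ sum to at most $\Ent(w)$. Further,
\begin{equation}\label{eq:entineq}
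\Eb[wW]\le\Ent(w)+\log\Eb e^W .
\end{equation}

Call $W$ \emph{$\tau$-subgaussian} if $\log\Eb e^{\lambda(W-\Eb W)}\le\lambda^2\tau^2/2$ for all $\lambda\in\real$. Then $\Var W\le\tau^2$ and $\Eb\exp\bigl((W-\Eb W)^2/(4\tau^2)\bigr)\le\sqrt2$. The parameter $\tau$ is subadditive, and $\tau^2$ is additive over independent summands. For a bounded measurable function $W$ of independent variables $A=(A_r)$ we use two results~\cite[Theorems 3.1 and 8.6]{BLM13}.
\begin{enumerate}
\item[(F1)] If $A^{(r)}$ is $A$ with entry $r$ redrawn independently, then $\Var W\le\sum_r\Eb[W(A)-W(A^{(r)})]_+^2$.
\item[(F2)] Suppose $W(A)-W(A')\le\sum_rq_r(A)\one\{A_r\ne A_r'\}$ for all $A,A'$, with measurable $q_r\ge0$ such that $\sum_rq_r^2\le V$ everywhere. Then $W$ is $\sqrt V$-subgaussian.
\end{enumerate}
For lower bounds we use the affinity $\aff(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$; see~\cite[Section 2.4]{T09}.
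\begin{enumerate}
\item[(F3)] The affinity is multiplicative over products and is at least $e^{-\KL(\mu\|\nu)/2}$. The two error probabilities of any test between $\mu$ and $\nu$ sum to at least $\aff(\mu,\nu)^2/2$.
\end{enumerate}

\section{Recombined Sample Average Approximation of $\VI(\XX,F)$}

We work under the following hypothesis.

\begin{assumption}[Independent coordinates of bounded influence]\label{as:ind}
We have $\UU=\prod_{e\in[m]}\UU_e$ and $\Pb=\bigotimes_{e\in[m]}\Pb_e$. For all $i$ and $x$, the function $f_i(x,\cdot)$ depends on at most $k$ coordinates, and changing one coordinate changes its value by at most $c$.
\end{assumption}

Given $N$ i.i.d.\ samples of $u$ and a block size $b\le N$, form $\lfloor N/b\rfloor$ disjoint blocks of $b$ samples. Let $\widehat\Pb_s$ be the product of the $m$ empirical marginals of block $s$. The \emph{recombined CVaR} of a function $g$ is
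\begin{equation}\label{eq:est}
\Rtil^{N}[g]:=\frac1{\lfloor N/b\rfloor}\sum_{s=1}^{\lfloor N/b\rfloor}\CVaR_\alpha^{\widehat\Pb_s}[g].
\end{equation}
The approximate problem is $\VI(\XX,\Ftil^N)$, where
\[
\Ftil^N_i(x):=\Rtil^N[f_i(x,\cdot)]+jc/2 .
\]
The integer $j\ge0$ is a design parameter, and the shift centers the one-sided bias of~\eqref{eq:est}. The map $\Ftil^N$ is continuous, so its solution set $\Stil^N$ is nonempty.

\subsection{Bias of the Recombined CVaR}

In this subsection we fix one block and one Borel function $g$ of $k$ coordinates, scaled so that $c=1$. The data are an array $A=(A_{ea})_{e\in[k],a\in[b]}$ of independent entries with $A_{ea}\sim\Pb_e$. An index $I\in[b]^k$ selects the scenario $A_I=(A_{eI_e})_{e\in[k]}$. We write $\Ehat$ for the average over uniform $I$, and $\Rhat_\beta=\Rhat_\beta(A)$ for the CVaR at level $\beta$ of $g(A_I)$ under this average. The target is $R:=\CVaR^\Pb_\alpha[g]$. Each $A_I$ has law $\Pb$, so $\Ehat$ is unbiased. Exchanging the expectation and the minimum over $t$ gives
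\begin{equation}\label{eq:down}
\Eb\Rhat_\alpha\le R .
\end{equation}

By~\eqref{eq:dual}, $\Rhat_\beta$ is the largest mean of $g(A_I)$ over laws of $I$ with density at most $1/\beta$. Choose a maximizer measurably, by sorting the values $g(A_I)$ with lexicographic tie-breaking. Let $q^\beta_{ea}(A)$ be the probability that it gives to $\{I_e=a\}$. For $\rho\in(0,1]$ define
\[
V(\rho):=\sup_A\ \sup_{\beta\in[\alpha/2,\,3\alpha/2]}\ \sum_{e,a}\min\{\rho,q^\beta_{ea}(A)\}^2 .
\]

\begin{lemma}[Sensitivity of $\Rhat_\beta$ with respect to the data]\label{le:sens}
For all arrays $A,A'$,
\begin{equation}\label{eq:sens}
\Rhat_\beta(A)-\Rhat_\beta(A')\le\sum_{e,a}q^\beta_{ea}(A)\one\{A_{ea}\ne A'_{ea}\}.
\end{equation}
Hence $\Rhat_\beta$ is $\sqrt{V(1)}$-subgaussian for $\beta\in[\alpha/2,3\alpha/2]$. Moreover,
\begin{equation}\label{eq:V}
V(1)\le\frac{k+2/\alpha}{b},
\qquad\text{and}\qquad
V(\rho)\le\frac kb+\frac{2\rho\log(2/\alpha)}{\log(b\rho)}\quad\text{if }b\rho\ge16 .
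\end{equation}
\end{lemma}

\begin{proof}
The maximizer for $A$ is feasible for $A'$, and $g(A_I)-g(A'_I)$ is at most the number of coordinates in which $A_I$ and $A'_I$ differ. This gives~\eqref{eq:sens}, and (F2) applies.

Let $z\le2/\alpha$ be the density of the maximizer with respect to the uniform law on $[b]^k$. Its marginal densities are $z_e(a)=bq^\beta_{ea}$. The functions $z_e-1$ are projections of $z$ onto mutually orthogonal subspaces, so $\sum_e\Ehat(z_e-1)^2\le\Ehat z^2\le2/\alpha$. Since $\sum_a(q^\beta_{ea})^2=(1+\Ehat(z_e-1)^2)/b$, the first bound follows.

For the second, put $T=b\rho$. Every $s\ge0$ satisfies
\[
\min\{T,s\}^2\le2s-1+\frac{2T}{\log T}\varphi(s).
\]
For $s\le T$ this is~\eqref{eq:phi2}, and beyond $T$ the right side increases. Substitute $s=z_e(a)$, sum over $e$ and $a$, and divide by $b^2$. The claim follows from $\sum_e\Ent(z_e)\le\Ent(z)\le\log(2/\alpha)$.
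\end{proof}

To bound $\Rhat_\alpha$ from below, we would like to insert a fixed $\Pb$-density $v\le1/\alpha$ into~\eqref{eq:dual}. However, its empirical mass is not exactly one. The next result bounds the cost of this discrepancy.

\begin{lemma}[Correcting the mass of a density]\label{le:mass}
Let $v\le1/\alpha$ be a probability density with respect to $\Pb$. Put $Z:=\Ehat v(A_I)$ and assume $D:=\Ent(Z)\le1$. Then, for every $\rho\in(0,1/2]$,
\[
\Eb\Rhat_\alpha\ge\Eb_\Pb[vg]-60\sqrt{V(\rho)}-\frac{20}{\rho}\sqrt{V(1)D}.
\]
\end{lemma}

\begin{proof}
Let $\Psi(z):=z\Rhat_{\alpha z}$ for $z\in(0,1/\alpha]$ and $\Psi(0):=0$. This is a random concave function. Let $t$ be a supergradient of $\Eb\Psi$ at $1$ and set
\[
Y(z):=\Psi(z)-\Psi(1)-t(z-1).
\]
Then $Y$ is concave, $Y(1)=0$, and $\Eb Y(z)\le0$ for each fixed $z$. Taking $\chi=\alpha v$ in~\eqref{eq:dual} gives $\Ehat[vg]\le\Psi(Z)$. Since $\Eb Z=1$,
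\begin{equation}\label{eq:YZ}
\Eb_\Pb[vg]\le\Eb\Rhat_\alpha+\Eb Y(Z).
\end{equation}
Put $W_\pm:=Y(1\pm\rho)-\Eb Y(1\pm\rho)\ge Y(1\pm\rho)$. Concavity gives $Y(z)\le|z-1|\,Y(1\pm\rho)/\rho$ whenever $\pm(z-1)\ge\rho$. Therefore
\begin{equation}\label{eq:split}
Y(Z)\le\sup_{|z-1|\le\rho}Y(z)+\frac{|Z-1|}{\rho}\bigl(|W_+|+|W_-|\bigr).
\end{equation}

For the first term, fix $z$ with $|z-1|\le\rho$, and let $A'$ be $A$ with entry $(e,a)$ redrawn. Every value $g(A_I)$, and hence every quantile, moves by at most one. By the integral in~\eqref{eq:dual}, $Y(z)$ moves by at most $\rho$. By~\eqref{eq:sens}, it decreases by at most $zq^{\alpha z}_{ea}(A)+q^\alpha_{ea}(A')$. Combining the two bounds,
\[
[Y(z;A)-Y(z;A')]_+\le\tfrac32\min\{\rho,q^{\alpha z}_{ea}(A)\}+\min\{\rho,q^\alpha_{ea}(A')\}.
\]
As $A'$ has the law of $A$, (F1) and Minkowski's inequality give $\Var Y(z)\le\frac{25}4V(\rho)$. Lemma~\ref{le:concave} in the appendix, applied on each side of $1$, yields $\Eb\sup_{|z-1|\le\rho}Y(z)\le60\sqrt{V(\rho)}$.

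For the second term, $W_\pm$ is $\tau$-subgaussian with $\tau=\frac52\sqrt{V(1)}$, by Lemma~\ref{le:sens}. Inequality~\eqref{eq:entineq} gives $\Eb[ZW_\pm^2]\le4\tau^2(D+\log\sqrt2)\le7\tau^2$. By~\eqref{eq:phi1} and the Cauchy--Schwarz inequality,
\[
\Eb\bigl[|Z-1||W_\pm|\bigr]\le\sqrt{2D}\,\sqrt{\Eb[(1+Z)W_\pm^2]}\le4\tau\sqrt D=10\sqrt{V(1)D}.
\]
Inserting these bounds in~\eqref{eq:split} and~\eqref{eq:YZ} proves the claim.
\end{proof}

When $b\ll1/\alpha$, the optimal density for $R$ may be supported on scenarios that the array misses entirely. We now replace it with one that the array does see. This step is the source of the staircase.

\begin{lemma}[Exchanging the rare coordinates]\label{le:rare}
Let $j\ge0$ be an integer, $\kappa\ge16$, and $\theta:=(\alpha(\kappa/4)^{J})^{-1/2}$. There is a probability density $v\le1/\alpha$ with respect to $\Pb$ such that
\[
\Eb_\Pb[vg]\ge R-\Bigl(1+\frac1\kappa\Bigr)(j+\theta)
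\qquad\text{and}\qquad
\Ent\bigl(\Ehat v(A_I)\bigr)\le\frac{2\kappa\log(1/\alpha)}{b\log\kappa}.
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Let $w\le1/\alpha$ be a density with $\Eb_\Pb[wg]=R$. Factor it as $w(y)=\prod_ew_e(y_e\mid y_{<e})$, where each $w_e(\cdot\mid y_{<e})$ is a $\Pb_e$-density, taken to be $1$ after a prefix of zero weight. Suppressing the dependence on $y_{<e}$, define
\[
B_e:=\{w_e>\kappa\},\qquad \pi_e:=\Pb_e(B_e),\qquad r_e:=\int_{B_e}w_e\,d\Pb_e\ge\kappa\pi_e .
\]
For $e=1,\dots,k$ in turn, draw $\xi_e,\xi_e'\sim\Pb_e$ independently of each other and of the past. If at least one of them lies in $B_e$, we say that a \emph{swap} occurs and set $y_e=\xi_e'$. Otherwise we set $y_e=\xi_e$. Let $\Mb$ be the law of this process. The swap event is symmetric in $(\xi_e,\xi'_e)$, so $y_e$ has conditional law $\Pb_e$. Thus both $\xi$ and $y$ have law $\Pb$ under $\Mb$.

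Let $d\Qb:=w(y)\,d\Mb$. Under $\Qb$, the vector $y$ has density $w$, and $\xi$ has density
\[
v(\xi):=\Eb_\Mb[w(y)\mid\xi]\le1/\alpha .
\]
Given the past, step $e$ under $\Qb$ is step $e$ under $\Mb$ reweighted by $w_e(y_e)$.

\emph{Loss of value.} Let $S:=\sum_e\one\{y_e\in B_e\}$ and $\Lambda:=\sum_er_e$. Under $\Qb$ and given the past, the event $y_e\in B_e$ has probability $r_e$, and a swap has probability $r_e+\pi_e(1-r_e)\le(1+1/\kappa)r_e$. The vectors $\xi$ and $y$ differ only at swaps, so
\begin{equation}\label{eq:loss}
R-\Eb_\Pb[vg]=\Eb_\Qb[g(y)-g(\xi)]\le(1+1/\kappa)\,\Eb_\Qb S .
\end{equation}
Under $\Mb$, the conditional mean of $(\kappa/2)^{\one\{y_e\in B_e\}}$ is at most $1+\kappa\pi_e/2\le e^{r_e/2}$. Under $\Qb$, the conditional mean of $2^{-\one\{y_e\in B_e\}}$ is $1-r_e/2\le e^{-r_e/2}$. Iterating these bounds and using $\Qb\le\Mb/\alpha$, we obtain
\[
\Eb_\Qb\bigl[(\kappa/2)^Se^{-\Lambda/2}\bigr]\le1/\alpha,
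\qquad \Eb_\Qb\bigl[2^{-S}e^{\Lambda/2}\bigr]\le1 .
\]
The Cauchy--Schwarz inequality eliminates $\Lambda$ and gives $\Eb_\Qb(\kappa/4)^{S/2}\le\alpha^{-1/2}$. Since $S$ is an integer and $\sqrt{\kappa/4}\ge2$, we have $[S-j]_+\le(\kappa/4)^{(S-J)/2}$. Hence
\begin{equation}\label{eq:S}
\Eb_\Qb[S-j]_+\le\theta .
\end{equation}
With~\eqref{eq:loss}, this proves the first assertion.

\emph{Entropy.} Under $\Qb$ and given the past, $\xi_e$ has a $\Pb_e$-density $v_e$ equal to $1$ on $B_e$ and to $(1-\pi_e)w_e+r_e$ off $B_e$. Off $B_e$ we therefore have $v_e-1=(1-\pi_e)(w_e-\bar w_e)$, where $\bar w_e=(1-r_e)/(1-\pi_e)$ is the mean of $w_e$ on the complement of $B_e$. The mean minimizes squared deviation, so~\eqref{eq:phi2} gives
\begin{equation}\label{eq:ve}
\int(v_e-1)^2d\Pb_e\le\int_{B_e^c}(w_e-1)^2d\Pb_e\le\frac{2\kappa}{\log\kappa}\Ent(w_e).
\end{equation}
Now take an array independent of the process and, in each row $e$, overwrite one uniformly chosen entry by $\xi_e$, where $\xi$ is drawn under $\Qb$. The planted array has density $Z=\Ehat v(A_I)$ with respect to the law of the original array. Given the earlier rows and the earlier steps of the process, row $e$ has density $b^{-1}\sum_av_e(A_{ea})$ with respect to $\Pb_e^b$. By~\eqref{eq:phi1}, the entropy of this density is at most its variance $b^{-1}\int(v_e-1)^2d\Pb_e$.

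Apply the chain rule over the rows. By convexity, the additional conditioning on the earlier steps can only increase each term. Together with~\eqref{eq:ve}, this gives
\[
\Ent(Z)\le\frac{2\kappa}{b\log\kappa}\sum_e\Eb_\Qb\Ent(w_e)
=\frac{2\kappa}{b\log\kappa}\Ent(w)\le\frac{2\kappa\log(1/\alpha)}{b\log\kappa}.\qedhere
\]
\end{proof}

The three lemmas combine into the bias bound.

\begin{proposition}[Bias of the recombined CVaR]\label{pr:bias}
The following hold.
\begin{enumerate}
\item[(i)] If $b\ge1/\alpha$, then $0\le R-\Eb\Rhat_\alpha\le100\sqrt{(k+2/\alpha)/b}$.
\item[(ii)] Let $j\ge0$ be an integer and $\eta>0$. If
\begin{equation}\label{eq:b}
b\ge C\bigl(k\eta^{-2}+J^5\eta_0^{-8}\alpha^{-1/J}\bigr),
\end{equation}
then $0\le R-\Eb\Rhat_\alpha\le j+\eta$ and $V(1)\le\eta^2+2J$.
\end{enumerate}
\end{proposition}

\begin{proof}
Nonnegativity is~\eqref{eq:down}. For (i), apply Lemma~\ref{le:mass} with $\rho=1/2$ to an optimal density $w$ for $R$. Here $Z$ is the average, over all permutations within the rows, of the mean of $w$ over the $b$ columns. Each such mean has variance at most $1/(\alpha b)$, so $D\le\Var Z\le1$. The claim follows from $V(1/2)\le V(1)$ and~\eqref{eq:V}.

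For (ii), set
\[
\kappa:=16J\eta_0^{-2}\alpha^{-1/J},\qquad\rho:=\frac{\eta_0^2}{2J},
\]
and suppose $b\ge\max\{k\eta^{-2},\,24J^4\eta_0^{-6}\kappa\}$. Then $b\rho\ge\kappa\ge16$ and $\log(2/\alpha)\le J\log\kappa$. By~\eqref{eq:V},
\[
V(\rho)\le\eta^2+2\rho J\le2\eta^2,\qquad V(1)\le\eta^2+2J\le3J\eta^2/\eta_0^2 .
\]
In Lemma~\ref{le:rare} we have $\theta\le\eta_0/2$ and $(j+\theta)/\kappa\le\eta_0/16$. Its density thus satisfies $\Eb_\Pb[vg]\ge R-j-\eta$ and $D\le2J\kappa/b\le\eta_0^6/(12J^3)$. In particular $V(1)D\le\eta^2\rho^2$. Lemma~\ref{le:mass} now gives
\[
R-\Eb\Rhat_\alpha\le j+\eta+60\sqrt2\,\eta+20\eta\le j+106\eta .
\]
Replacing $\eta$ by $\eta/106$ finishes the proof.
\end{proof}

\subsection{Exponential Convergence of $\Stil^N$}

We return to general $c$. Define the sample scale
\begin{equation}\label{eq:H}
H(j,\eta):=\begin{cases}
C\eta^{-2}(k+\alpha^{-1}),& j=0\text{ and }\eta\le1,\\[2pt]
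C(1+J\eta^{-2})\bigl(k\eta^{-2}+J^5\eta_0^{-8}\alpha^{-1/J}\bigr),&\text{otherwise.}
\end{cases}
\end{equation}
In the first case we use a single block, $b=N$. In the second, $b$ is the least integer satisfying~\eqref{eq:b} with $\eta/2$ in place of $\eta$.

\begin{proposition}[Deviation inequality for the recombined CVaR]\label{pr:dev}
Let $g$ be a Borel function of at most $k$ independent coordinates, with differences bounded by $c$. For $N\ge H(j,\eta)$,
\[
\Pb^N\Bigl(-(j+\eta)c\le\Rtil^N[g]-\CVaR^\Pb_\alpha[g]\le\eta c\Bigr)\ge1-2e^{-N/H(j,\eta)} .
\]
\end{proposition}

\begin{proof}
Scale so that $c=1$. For $C$ large enough in~\eqref{eq:H}, we have $b\le N$, and Proposition~\ref{pr:bias} places $\Eb\Rtil^N[g]$ in $[R-j-\eta/2,R]$. The blocks are independent and there are at least $N/(2b)$ of them. By Lemma~\ref{le:sens}, $\Rtil^N[g]$ differs from its mean by more than $\eta/2$ with probability at most $2\exp\bigl(-N\eta^2/(16bV(1))\bigr)$. In the first case $bV(1)\le k+2/\alpha$, and in the second $V(1)\le\eta^2+2J$. In both, $16bV(1)/\eta^2\le H(j,\eta)$.
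\end{proof}

A covering argument, as in~\cite{C22}, transfers this bound to the solution set.

\begin{theorem}[Exponential convergence of $\Stil^N$ to $\Scal$]\label{th:vi}
Let Assumption~\ref{as:ind} hold and let every $f_i(\cdot,u)$ be $M$-Lipschitz. Given $\eps>0$, choose an integer $j\ge0$ and $\eta>0$ with $(j/2+2\eta)c\le\delta(\eps)$. Then, for all $N\ge H(j,\eta)$,
\[
\Pb^N\bigl(\Db(\Stil^N,\Scal)\le\eps\bigr)\ge1-2n\Bigl(1+\frac{4M\diam(\XX)}{\eta c}\Bigr)^ne^{-N/H(j,\eta)} .
\]
\end{theorem}

\begin{proof}
A maximal $\frac{\eta c}{2M}$-separated subset of $\XX$ is a net of that radius. By comparing volumes, it has at most $(1+4M\diam(\XX)/(\eta c))^n$ points. Proposition~\ref{pr:dev} and the union bound show that, with the stated probability, $|\Ftil^N_i-F_i|\le(j/2+\eta)c$ on the net for all $i$. Both $F_i$ and $\Ftil_i^N$ are $M$-Lipschitz, because the CVaR is $1$-Lipschitz in the supremum norm. Hence $\|\Ftil^N-F\|_\infty\le(j/2+2\eta)c$ on $\XX$, and~\eqref{eq:delta} applies.
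\end{proof}

\begin{remark}[Sample guarantees]
Confidence $1-\zeta$ is reached with
\[
N=\Bigl\lceil H(j,\eta)\Bigl(\log\frac{2n}\zeta+n\log\Bigl(1+\frac{4M\diam(\XX)}{\eta c}\Bigr)\Bigr)\Bigr\rceil
\]
samples. For fixed $j$ and $\eta$, the factor $H(j,\eta)$ is of order $k+\alpha^{-1/(j+1)}$. If $k$ is large and a larger tolerance is acceptable, the choice $\eta=J$ gives order $k/J^2+J^5\alpha^{-1/J}$. In particular, at a tolerance of order $c\log(1/\alpha)$, the sample size depends on $1/\alpha$ only polylogarithmically. The constant $C$ produced by our proof is large, and we have not optimized it or the powers of $J$ and $\eta_0$.
\end{remark}

\section{Separable Uncertain Functions}

For the separable class introduced in~\cite{C22}, neither the net nor the Lipschitz condition is needed.

\begin{proposition}[Exponential convergence without a cover]\label{pr:sep}
Let Assumption~\ref{as:ind} hold and let $f_i(x,u)=\tilde f_i(x)g_i(u)+\check f_i(x)$, where all three functions are continuous and $\tilde f_i\ge0$. For $N\ge H(j,\eta)$, with probability at least $1-2ne^{-N/H(j,\eta)}$,
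\[
-(j+\eta)c\le\Rtil^N[f_i(x,\cdot)]-F_i(x)\le\eta c
\qquad\text{for all }i\in[n],\ x\in\XX .
\]
On this event, $\Db(\Stil^N,\Scal)\le\eps$ whenever $(j/2+\eta)c\le\delta(\eps)$.
\end{proposition}

\begin{proof}
The error at $x$ equals $\tilde f_i(x)\bigl(\Rtil^N[g_i]-\CVaR^\Pb_\alpha[g_i]\bigr)$. It therefore lies between zero and the error at a maximizer of $\tilde f_i$. Apply Proposition~\ref{pr:dev} at these $n$ maximizers, and then use~\eqref{eq:delta}.
\end{proof}

\begin{remark}[Tractability]
When $g_i$ is a sum of $k$ coordinates with values in $[0,c]$, the $b^k$ scenarios of a block need not be listed. Rounding the observations down to multiples of $\eta c/k$ changes~\eqref{eq:est} by at most $\eta c$. The rounded sum takes at most $1+k^2/\eta$ values, and its law under $\widehat\Pb_s$ is obtained by convolving $k$ histograms. The variational inequality that remains has the same form as for ordinary SAA.
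\end{remark}

\section{Application: Learning a CVaR-based Wardrop Equilibrium}

Consider a directed network with a finite set of origin-destination pairs, each with a demand and a set of available paths. Let $\PP$ be the set of all these paths and $\HH\subset\real^{\PP}_{\ge0}$ the polytope of path flows that meet the demands. A flow $h$ puts the load $\ell_e=\sum_{p\ni e}h_p$ on edge $e$, and path $p$ costs
\[
C_p(h,u)=\sum_{e\in p}\bigl(f_e(\ell_e)+u_e\bigr).
\]
The functions $f_e\ge0$ are known, continuous and nondecreasing. The delays $u_e$ vanish outside a known set of uncertain edges. On that set they are independent, with unknown distributions on $[0,c]$. Write $G_p(h):=\CVaR^\Pb_\alpha[C_p(h,u)]$. The solutions of $\VI(\HH,G)$ are the CVaR-based Wardrop equilibria (CWE) of~\cite{C22}. They are the case $\eps=0$ of the following notion.

\begin{definition}[Approximate CWE and minimax sample size]
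A flow $h\in\HH$ is an \emph{$\eps$-CWE} if $G_p(h)\le G_{p'}(h)+\eps$ whenever $h_p>0$ and $p'$ serves the same pair as $p$. Consider all games with at most $K$ paths, each containing at most $k$ uncertain edges. We denote by $N^*$ the least $N$ for which some procedure, given $N$ samples of $u$, returns an $\eps$-CWE with probability at least $1-\zeta$ in every such game.
\end{definition}

The lower bound on $N^*$ uses paths that differ in risk but are hard to tell apart.

\begin{lemma}[Nearly indistinguishable paths]\label{le:pair}
Let $0<\eps<k$ and $J=\lfloor\eps\rfloor+1$. There are product distributions $\mu_0,\mu_1$ on $\{0,1\}^k$ such that $\CVaR^{\mu_1}_\alpha[\sum_eu_e]-\CVaR^{\mu_0}_\alpha[\sum_eu_e]>\eps$ and $d:=\KL(\mu_0\|\mu_1)$ satisfies
\[
d\le\frac{CJ^3}{k+\alpha^{-1/J}},
\qquad\text{and also}\qquad
d\le\frac{C\eps^2}{k+\alpha^{-1}}\quad\text{if }\eps<1 .
\]
\end{lemma}

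\begin{proof}
Coordinates not mentioned below are zero. Suppose first that $k\le24J\alpha^{-1/J}$, so that $\alpha^{1/J}\le25J/(k+\alpha^{-1/J})$.

If $\eps>1/4$, let $\mu_0$ be the point mass at zero. Under $\mu_1$, let $J$ coordinates be Bernoulli with parameter $\pi=\alpha^{1/J}$. They all equal one with probability $\alpha$, so the gap is $J>\eps$. Since $1-\pi\ge1-2^{-1/J}\ge1/(2J)$, we get $d=-J\log(1-\pi)\le2J^2\alpha^{1/J}$. For $\eps<1$ this is at most $32\eps^2\alpha$.

If $\eps\le1/4$, use one Bernoulli coordinate, with parameter $\alpha/2$ under $\mu_0$ and $\pi=\alpha/2+2\eps\alpha\le\alpha$ under $\mu_1$. The gap is $2\eps$. By~\eqref{eq:phi1}, $d\le(2\eps\alpha)^2/(\pi(1-\pi))\le16\eps^2\alpha$.

Suppose next that $k>24J\alpha^{-1/J}$. Then $\lambda:=8\eps/k\le1/3$ and $\log(1/\alpha)\le J\alpha^{-1/J}\le k/8$. Let all coordinates be Bernoulli, with parameter $1/2$ under $\mu_0$ and $(1+\lambda)/2$ under $\mu_1$, and call the two sums $S_0$ and $S_1$. By~\eqref{eq:dual}, \eqref{eq:entineq} and Hoeffding's lemma,
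\[
\CVaR_\alpha[S_0]\le k/2+\sqrt{k\log(1/\alpha)/2}\le3k/4 .
\]
Couple the sums by turning each zero into a one with probability $\lambda$. Then $\Eb[S_1\mid S_0]=\lambda k+(1-\lambda)S_0$, and Jensen's inequality gives $\CVaR_\alpha[S_1]\ge\lambda k+(1-\lambda)\CVaR_\alpha[S_0]$. The gap is thus at least $\lambda k/4=2\eps$. Finally,
\[
d=-\tfrac k2\log(1-\lambda^2)\le k\lambda^2\le\frac{128\eps^2}{k+\alpha^{-1/J}}.\qedhere
\]
\end{proof}

We can now state the main result for routing games.

\begin{theorem}[Minimax sample size for an $\eps$-CWE]\label{th:cwe}
Let $\alpha\in(0,1/2]$, $\zeta\in(0,1/16]$, $K\ge2$ and $0<\eps<kc$.
\begin{enumerate}
\item[(i)] If $\eps<c$, then, up to universal constant factors,
\[
N^*\asymp\frac{c^2}{\eps^2}\Bigl(k+\frac1\alpha\Bigr)\log\frac K\zeta .
\]
\item[(ii)] If $jc<\eps<(j+1)c$ for an integer $j$, then, up to factors depending only on $\eps/c$,
\[
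N^*\asymp\bigl(k+\alpha^{-1/(j+1)}\bigr)\log\frac K\zeta .
\]
\end{enumerate}
The upper bounds are attained by any Wardrop equilibrium for the recombined costs $\Gtil_p(h):=\Rtil^N[C_p(h,\cdot)]$, with $j=\lfloor\eps/c\rfloor$ and $\eta=(\eps/c-j)/2$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} The costs are separable. For $N\ge H(j,\eta)\log(2K/\zeta)$, the event in Proposition~\ref{pr:sep} has probability at least $1-\zeta$. On this event, let $h$ solve $\VI(\HH,\Gtil)$, let $h_p>0$, and let $p'$ serve the same pair. Then
\[
G_p(h)\le\Gtil_p(h)+(j+\eta)c\le\Gtil_{p'}(h)+(j+\eta)c\le G_{p'}(h)+(j+2\eta)c=G_{p'}(h)+\eps .
\]
The two cases of~\eqref{eq:H} give the two upper bounds.

\emph{Lower bound.} Scale so that $c=1$. Join one origin to one destination by $K$ disjoint paths of $k$ edges, with unit demand and $f_e=0$. Take $\mu_0,\mu_1,d$ from Lemma~\ref{le:pair}. In instance $r\in[K]$, the delays on path $r$ have law $\mu_0$, and those on every other path have law $\mu_1$. The only $\eps$-CWE then sends all flow along path $r$.

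Let $P_r$ be the law of the sample, and of any internal randomness of the procedure, in instance $r$. Let $E_r$ be the event that the output sends all flow along path $r$. These events are disjoint, and a successful procedure has $P_r(E_r)\ge1-\zeta$. Instances $1$ and $2$ differ on two paths, so (F3) gives $\aff(P_1,P_2)\ge e^{-Nd}$ and $2\zeta\ge e^{-2Nd}/2$. As $\zeta\le1/16$,
\[
Nd\ge\tfrac14\log(1/\zeta)\ge\log2 .
\]
Next let $P_0$ be the law when all paths follow $\mu_1$, so that $\KL(P_r\|P_0)=Nd$. By~\eqref{eq:entineq},
\[
P_r(E_r)\log K\le Nd+\log\bigl(1+KP_0(E_r)\bigr).
\]
Averaging over $r$ and using concavity of the logarithm, we get $\frac{15}{16}\log K\le Nd+\log2\le2Nd$. The two estimates together give
\begin{equation}\label{eq:lower}
N\ge\frac{\log(K/\zeta)}{7d},
\end{equation}
and Lemma~\ref{le:pair} yields both lower bounds.
\end{proof}

The gaps in Lemma~\ref{le:pair} are strict, so the lower bounds persist for strictly increasing $f_e$ with small slopes.

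\begin{remark}[Optimality of the exponent in Theorem~\ref{th:vi}]\label{re:opt}
Take $n=1$, $\XX=[-k,0]$ and $f_1(x,u)=x+\sum_{e\in[k]}u_e$ with $u_e\in[0,1]$. The solution is $-\CVaR^\Pb_\alpha[\sum_eu_e]$, and~\eqref{eq:delta} holds with $\delta(\eps)=\eps$. Let $j<2\eps<j+1\le k$. Theorem~\ref{th:vi} with $\eta=(2\eps-j)/4$ gives an exponent of order $(k+\alpha^{-1/(j+1)})^{-1}$. Conversely, apply Lemma~\ref{le:pair} with $2\eps$. By (F3), every procedure misses the solution by more than $\eps$ with probability at least $e^{-Nd}/4$ under $\mu_0$ or $\mu_1$. The exponent is therefore optimal up to a factor depending only on $\eps$.
\end{remark}

The fractional powers in Theorem~\ref{th:cwe} require both independence and a scheme that exploits it.

\begin{proposition}[Ordinary SAA and dependent delays]\label{pr:saa}
In the setting of Theorem~\ref{th:cwe}(ii), the following hold.
\begin{enumerate}
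\item[(i)] There is a game with two paths and independent delays in which ordinary SAA returns an $\eps$-CWE with probability at most $N\binom kj\alpha^{1-j/k}$.
\item[(ii)] If the delays may be dependent, then every procedure needs $N\ge\log(K/\zeta)/(14\alpha)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $c=1$. For (i), the first path has $k$ Bernoulli delays with parameter $\alpha^{1/k}$ and no other cost, so its CVaR is $k$. The second has the constant cost $k-s$, where $\eps<s<j+1$. An $\eps$-CWE avoids the first path. If every observed cost of the first path is at most $k-j-1$, then so is its empirical CVaR, and SAA sends all flow along it. A given observation is at least $k-j$ with probability at most $\binom kj\alpha^{(k-j)/k}$. The union bound gives the claim.

For (ii), let $\mu_0$ be the point mass at zero. Under $\mu_1$, let all $k$ delays equal a single Bernoulli variable with parameter $\alpha$. The gap is $k>\eps$ and $d=-\log(1-\alpha)\le2\alpha$. The proof of~\eqref{eq:lower} applies unchanged.
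\end{proof}

For instance, take $k=10$ and $\eps=1.5c$. As $\alpha\to0$, dependent delays require at least order $\alpha^{-1}$ samples. With independent delays, ordinary SAA still requires at least order $\alpha^{-9/10}$, whereas the optimal order is $\alpha^{-1/2}$.

\begin{remark}[Unequal ranges and the Sioux Falls model]
In the example of~\cite{C22}, an uncertain edge has a delay in $[0,t_e/2]$, where $t_e$ is its free-flow time. So the ranges differ between edges. Let $c=c_1\ge c_2\ge\dots\ge c_k$ be the ranges along a path, and let $j<k$. In the proof of Lemma~\ref{le:rare}, the $S$ swaps with $y_e\in B_e$ cost at most $c_1+\dots+c_j+c[S-j]_+$. The other swaps number at most $\Eb_\Qb S/\kappa$ in expectation. By~\eqref{eq:S}, the term $jc$ in Propositions~\ref{pr:dev} and~\ref{pr:sep} can thus be replaced by $c_1+\dots+c_j$. For affine $f_e$, the recombined equilibrium solves the linear complementarity problem of~\cite{C22}, with only the vector of estimated CVaRs changed.
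\end{remark}

\section{Conclusions}

Independence changes how much data a CVaR-based equilibrium requires. Below the range of a single delay, the path length and $1/\alpha$ enter the optimal sample size additively. Above it, each further unit of tolerance lowers the power of $1/\alpha$ from $1/j$ to $1/(j+1)$. Recombination within blocks attains these orders without any model of the tails. We have not determined the order at tolerances that are exact multiples of $c$, or the best dependence on $\eps/c$ when $\eps>c$. Our lower bounds are worst-case statements, and particular marginals may need fewer samples. It would also be of interest to know which forms of weak dependence between neighboring edges preserve the staircase.

\section{Appendix}

The proof of Lemma~\ref{le:mass} used the following bound. Concavity allows a supremum to be controlled by pointwise variances, with no logarithmic loss.

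\begin{lemma}[Supremum of a random concave function]\label{le:concave}
Let $Y$ be a uniformly bounded random continuous concave function on $[0,\rho]$ with $Y(0)=0$. If $\Eb Y(z)\le0$ and $\Var Y(z)\le\sigma^2$ for all $z$, then $\Eb\sup_zY(z)\le12\sigma$.
\end{lemma}

\begin{proof}
Fix $s>0$. If $\Eb Y(\rho)\ge-s$, put $a=\rho$. Otherwise use continuity to choose $a\in(0,\rho)$ with $\Eb Y(a)=-s$. By Chebyshev's inequality, with probability at least $1-2\sigma^2/s^2$, both $Y(a/2)$ and $Y(a)$ differ from their means by less than $s$. On this event, $Y(a/2)<s$ and $Y(a)>-2s$, and also $Y(a)<0$ if $a<\rho$.

A concave function lies below each chord outside the interval of that chord. The chord over $[a/2,a]$ gives $Y\le4s$ on $[0,a/2]$. The chord over $[0,a/2]$ gives $Y\le2s$ on $[a/2,a]$. If $a<\rho$, the chord over $[0,a]$ gives $Y\le0$ on $[a,\rho]$. Hence $\sup Y>4s$ has probability at most $2\sigma^2/s^2$, and
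\[
\Eb\sup_zY(z)\le4\int_0^\infty\min\{1,2\sigma^2/s^2\}\,ds=8\sqrt2\,\sigma\le12\sigma.\qedhere
\]
\end{proof}

\end{document}
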